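\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\rp}{\rho^{\mathrm p}_n}

\begin{document}

\title{A sharp threshold for the growth factor in partial pivoting\\
for positive definite and Higham matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A matrix $A=B+\ii C$ is a generalized Higham matrix if $B$ and $C$ are Hermitian positive definite, and a Higham matrix if they are also real. Like positive definite matrices, these matrices have a bounded growth factor in Gaussian elimination without pivoting. We study their worst-case growth under partial pivoting, in exact arithmetic. For positive definite matrices of order $n$ with condition number at most $\kappa$, it equals $1$ when $\kappa\le 3+2\sqrt2$. For every larger $\kappa$ it is at least $c(\kappa)2^n$ with $c(\kappa)>0$, which is the order of Wilkinson's bound for arbitrary matrices. For generalized Higham matrices in which $B$ and $C$ have condition numbers at most $\kappa$, the jump from bounded growth to order $2^n$ occurs at $\kappa=2+\sqrt3$. For Higham matrices it occurs at a constant between $3.73$ and $5.12$, whose exact value we leave open. The lower bounds follow from one theorem. Let $\Omega\subset\mathbb C\setminus\{0\}$ be a compact convex set that has interior points or is a real interval. If partial pivoting interchanges rows for a single matrix with numerical range in $\Omega$, then its worst-case growth on such matrices has order $2^n$.
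\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns Gaussian elimination for a linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\mathbb C^{n\times n},
\end{equation}
whose matrix is positive definite or has positive definite real and imaginary parts. Systems of the second kind are produced, for instance, by Pad\'e-type time stepping for parabolic equations \cite{GGL}.

Write $A=B+\ii C$ with $B$ and $C$ Hermitian. If both are positive definite, $A$ is called a \emph{generalized Higham matrix}, or an accretive-dissipative matrix. If they are also real, $A$ is a \emph{Higham matrix} \cite{GIK,H98}. We use $\|\cdot\|$ for the Euclidean and spectral norms, and $\kappa(B)=\|B\|\|B^{-1}\|$. The growth factor of elimination without pivoting is
\begin{equation}\label{eq:growth}
\rho_n(A)=\frac{\max_{i,j,k}|a^{(k)}_{ij}|}{\max_{i,j}|a_{ij}|},
\end{equation}
where $A^{(k)}=(a^{(k)}_{ij})$ is the matrix after $k$ steps and $0\le k\le n-1$.

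Positive definite matrices satisfy $\rho_n(A)=1$. Higham conjectured the bound $2$ for Higham matrices; see \cite{H98} and \cite[Problem 10.12]{H02}. George, Ikramov and Kucherov \cite{GIK} obtained $3$ for Higham matrices and $3\sqrt2$ for generalized ones. Lin \cite{Lin} lowered these constants to $2\sqrt2$ and $4$. Drury \cite{Drury} settled the conjecture by proving, for the two classes respectively,
\begin{equation}\label{eq:drury}
\rho_n(A)\le2\qquad\text{and}\qquad\rho_n(A)\le2\sqrt2 .
\end{equation}

Our starting point is the paper of Guo, Gu and Li \cite{GGL}, who measured growth in terms of $\kappa=\max\{\kappa(B),\kappa(C)\}$ and stated the bound
\[
\rho_n(A)\le\frac{2(1+\kappa^2)}{(1+\kappa)^2}.
\]
Their argument has gaps, which are described by Zhang \cite{Zhang}. He proved this bound for Higham matrices, and the same bound multiplied by $\sqrt2$ for generalized Higham matrices.

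These results say that one may omit pivoting. They leave open what happens if one pivots anyway, as a general-purpose solver for \eqref{eq:system} does. \emph{Partial pivoting} moves an entry of largest modulus in the active column to the diagonal by a row interchange. As usual, no interchange is made if the diagonal entry already has largest modulus. We write $\rp(A)$ for the resulting growth factor in exact arithmetic. An interchange destroys the structure behind \eqref{eq:drury}, and one falls back on Wilkinson's general bound \cite{Wilk}
\begin{equation}\label{eq:wilk}
\rp(A)\le2^{n-1}.
\end{equation}

Higham and Higham \cite{HH} characterized the real matrices that attain \eqref{eq:wilk}, and Shah and Urschel \cite{SU} recently studied growth for sparse matrices. Wright \cite{Wright} and Foster \cite{Foster} found exponential growth in discretized differential and integral equations. The closest results to ours are those of Barlow and Zha \cite{BZ} and Peca-Medlin \cite{PM}, which show that orthogonal matrices can have growth of order $2^n$. Thus good conditioning alone gives no protection. We know of no earlier result that decides the matter when good conditioning is combined with definiteness.

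We show that there is then an abrupt transition. With the supremum taken over positive definite matrices of order $n$, real or complex,
\begin{equation}\label{eq:headline}
\sup_{\kappa(A)\le\kappa}\rp(A)\quad
\begin{cases}
=1, & 1\le\kappa\le3+2\sqrt2,\\[2pt]
\ge c(\kappa)\,2^n, & \kappa>3+2\sqrt2,
\end{cases}
\end{equation}
where $c(\kappa)>0$ does not depend on $n$. So positive definite matrices of condition number at most $6$ already attain \eqref{eq:wilk} up to a constant factor, although their growth factor without pivoting is $1$. For generalized Higham matrices the threshold for $\max\{\kappa(B),\kappa(C)\}$ is $2+\sqrt3$. For Higham matrices we prove that a threshold of the same kind exists and lies between $3.73$ and $5.12$. In each of these classes, partial pivoting either never interchanges rows or has worst-case growth of order $2^n$.

Section~\ref{sec2} proves a general theorem in terms of the numerical range and deduces the three thresholds. Section~\ref{sec3} gives an explicit family in which large growth is visible at moderate orders. Section~\ref{sec4} lists what remains open.

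\section{Results}\label{sec2}

Let $W(A)=\{x^*Ax:\|x\|=1\}$ be the numerical range of $A$. It is convex, and it contains the numerical range of every compression $Q^*AQ$ with $Q^*Q=I$. Moreover,
\begin{equation}\label{eq:nr}
\sigma_{\min}(A)\ge\min_{z\in W(A)}|z|,\qquad \|A\|\le2\max_{z\in W(A)}|z|.
\end{equation}
If $0\notin W(A)$, all principal submatrices are nonsingular. Hence $A=LU$ with $L$ unit lower triangular and $U$ upper triangular. Partial pivoting makes an interchange on such an $A$ if and only if some multiplier $l_{jk}$ in this factorization has modulus greater than $1$.

The first two lemmas locate the thresholds. Put
\[
\theta(\kappa)=\frac{\kappa-1}{2\sqrt\kappa},\qquad
B_\theta=\begin{pmatrix}1&\theta\\ \theta&1+2\theta^2\end{pmatrix}.
\]
We begin with a form of the Kantorovich inequality \cite[Section 7.4]{HJ}.

\begin{lemma}\label{lem:kant}
If $B$ is Hermitian positive definite of order $2$ and $\kappa(B)\le\kappa$, then $|b_{21}|\le\theta(\kappa)b_{11}$. The matrix $B_{\theta(\kappa)}$ has condition number $\kappa$.
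\end{lemma}

\begin{proof}
If $\lambda_1,\lambda_2$ are the eigenvalues of $B$, then
\[
b_{11}^2+|b_{21}|^2=(\lambda_1+\lambda_2)b_{11}-\lambda_1\lambda_2
\le\frac{(\lambda_1+\lambda_2)^2}{4\lambda_1\lambda_2}\,b_{11}^2 .
\]
The fraction equals $1+\theta(\kappa(B))^2$, and $\theta(\cdot)$ is increasing. For $B_\theta$ the fraction is $1+\theta^2$.
\end{proof}

\begin{lemma}\label{lem:two}
If $0\notin W(A)$ and partial pivoting makes an interchange on $A$, then $A$ has a compression $A'$ of order $2$ with $|a'_{21}|>|a'_{11}|$.
\end{lemma}

\begin{proof}
Let $A=LU$ and $|l_{jk}|>1$. The vector $x=U^{-1}e_k$ is supported on the first $k$ coordinates, and $Ax=Le_k$. Compress $A$ to the orthonormal pair $x/\|x\|$, $e_j$. Then $|a'_{11}|=|x_k|/\|x\|^2\le1/\|x\|$, whereas $|a'_{21}|=|l_{jk}|/\|x\|$.
\end{proof}

For two rectangular matrices, write $G\sim H$ if $H=GT$ with $T$ nonsingular and upper triangular. We call a matrix $G$ with $r$ columns \emph{reduced, with pivot rows $\pi(1),\dots,\pi(r)$}, if for every $k$
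\[
G_{\pi(i),k}=0\quad(i<k),\qquad |G_{\pi(k),k}|>|G_{ik}|\quad(i\ne\pi(k)).
\]
The columns of a reduced matrix are linearly independent. The next lemma expresses the invariance of partial pivoting under $\sim$, which also underlies \cite{BZ,HH}.

\begin{lemma}\label{lem:reduced}
Suppose that the first $r$ columns of $A$ form a matrix $H\sim G$, where $G$ is reduced. Then the first $r$ steps of partial pivoting select the rows $\pi(1),\dots,\pi(r)$ without ties. The multiplier of an unused row $i$ at step $k$ is $G_{ik}/G_{\pi(k),k}$.
\end{lemma}

\begin{proof}
Let $H=GT$ and use induction on $k$. The active column at step $k$, extended by zeros, is the unique vector in $He_k+\operatorname{span}(He_1,\dots,He_{k-1})$ that vanishes in the rows $\pi(1),\dots,\pi(k-1)$. This vector is $t_{kk}Ge_k$.
\end{proof}

In Wilkinson's example all multipliers equal $-1$. It is enough to imitate this pattern in a band of varying width.

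\begin{lemma}\label{lem:band}
Let $L$ be real and unit lower triangular of order $r\ge2$, with $|l_{ik}|\le1$. Let $d_1,\dots,d_r\ge5$ be integers with $\sum_k(2/3)^{d_k}\le1/3$. If
\[
l_{ik}=-(1-2^{-d_k})\qquad\text{for }k<i\le\min\{k+d_k,r\},
\]
then $(L^{-1})_{r1}\ge2^r/12$.
\end{lemma}

\begin{proof}
The last row $(z_1,\dots,z_r)$ of $L^{-1}$ satisfies $z_r=1$ and $z_k=-\sum_{i>k}l_{ik}z_i$. Put $\sigma_k=\sum_{i\ge k}z_i$, with $\sigma_k=0$ for $k>r$. Suppose that $z_i>0$ and $\sigma_i\ge\frac32\sigma_{i+1}$ for all $i$ with $k<i\le r$. Then
\[
z_k\ge(1-2^{-d_k})\sigma_{k+1}-2\sigma_{k+d_k+1}
\ge\bigl(1-3(2/3)^{d_k}\bigr)\sigma_{k+1}\ge\tfrac12\sigma_{k+1}.
\]
By downward induction this holds for every $k<r$. Therefore
\[
\sigma_1\ge2^{r-1}\prod_{k<r}\bigl(1-\tfrac32(2/3)^{d_k}\bigr)\ge2^{r-2},
\]
and $z_1\ge\sigma_1/3$.
\end{proof}

We also need a triangular contraction that is nearly singular although its diagonal is close to $1$. A finite Toeplitz matrix whose symbol is a Blaschke factor has this property.

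\begin{lemma}\label{lem:psi}
Let $0<\beta<1$, let $J$ be the lower shift matrix of order $q$, and put
\[
\Psi_q=(\beta I-J)(I-\beta J)^{-1},\qquad v=(\beta^{q-1},\dots,\beta,1)^\top .
\]
Then $\Psi_q=\beta I-(1-\beta^2)\sum_{j\ge1}\beta^{j-1}J^j$, $\|\Psi_q\|\le1$, and $\|\Psi_qv\|\le\beta^q/\sqrt{1-\beta^2}$.
\end{lemma}

\begin{proof}
The expansion is a geometric series. The norm bound follows from
\[
\|(I-\beta J)x\|^2-\|(\beta I-J)x\|^2=(1-\beta^2)(\|x\|^2-\|Jx\|^2)\ge0 .
\]
Finally, $(\beta I-J)v=\beta^qe_1$, so $\Psi_qv=\beta^q(1,\beta,\dots,\beta^{q-1})^\top$.
\end{proof}

The next theorem is the main construction. It says that a bounded number of bounded rows, placed on top of a symmetric matrix close to the identity, can force partial pivoting into Wilkinson's pattern for all the remaining steps.

\begin{theorem}\label{th:core}
For every $\varepsilon>0$ there are a positive integer $h$ and a constant $\Gamma$ with the following property. For each sufficiently large integer $N'$ there are an integer $N\in[N'-h,N']$, a real symmetric matrix $M$ of order $N$, and $Z\in\mathbb R^{h\times N}$ such that
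\[
\|M-I\|\le\varepsilon,\qquad\|Z\|\le\Gamma,\qquad
\begin{pmatrix}Z\\ M\end{pmatrix}\sim G,
\]
where $G$ is reduced and its first $h$ pivot rows are its top $h$ rows. Moreover, the lower left entry of the inverse of
\[
L'=\bigl(G_{\pi(i),k}/G_{\pi(k),k}\bigr)_{h<i,k\le N}
\]
is at least $2^{N-h}/12$.
\end{theorem}

The idea is that a lower triangular matrix close to $I$, multiplied by a suitable upper triangular matrix, can have very small entries outside its first few columns. A small copy of Wilkinson's pattern, placed at a distance $D$ above the diagonal, then supplies the pivots. To lose only a constant factor, we let $D$ grow slowly and then shrink again.

\begin{proof}
Fix an integer $K\ge2$. Constants in $O(\cdot)$ depend only on $K$. The symbol $o(1)$ denotes a quantity that tends to $0$ as $h\to\infty$ with $K$ fixed, uniformly in $N'$. We take $h$ large in terms of $K$ whenever necessary.

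\medskip
\emph{Step 1: the index set.}
For some $g\ge1$, we divide the \emph{ordinary} indices $1,\dots,N_1$ into $2g+1$ consecutive intervals, called stages, with levels
\[
h,\ h+1,\ \dots,\ h+g,\ \dots,\ h+1,\ h .
\]
A stage of level $D$ consists of consecutive blocks of size $\lfloor\sqrt D\rfloor$, and its length lies between $D^2$ and $9D^2$. Put $N=N_1+g$.

We can arrange that $N'-h\le N\le N'$. Give each stage its least admissible length, which is at most $2D^2$, and take the largest $g$ for which $N\le N'$. The deficit $N'-N$ is then less than $6(h+g)^2$. Add blocks to the middle stage until the deficit is smaller than the block size of that stage. If the deficit is still at least $\lfloor\sqrt h\rfloor$, it equals the block size of some stage, and we add one block there.

Let $D(j)$ be the level of $j$. For $1\le i\le g$, let $\alpha_i$ and $\omega_i$ be the first and last indices of level $h+i$. Then $\alpha_1<\dots<\alpha_g<\omega_g<\dots<\omega_1$, and
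\begin{equation}\label{eq:level}
D(j)=h+\#\{i:\alpha_i\le j\}-\#\{i:\omega_i<j\}.
\end{equation}
The function $j-D(j)$ is nondecreasing. Indices within distance $2D(j)$ of $j$ have levels within $1$ of $D(j)$.

Insert an \emph{extra} index $f_i$ immediately after $\omega_i$, for each $i$. The resulting ordered set of $N$ indices labels the rows and columns of $M$. The extra indices occur in the order $f_g,\dots,f_1$. In block displays we list the ordinary indices first, but $\sim$ and triangularity always refer to the interleaved order.

\medskip
\emph{Step 2: a product with small entries.}
In this step only ordinary indices are used. Let $m_t$ be the size of block $t$, and write $X[s,t]$ for a block of a matrix $X$. Given orthogonal matrices $Q_t$ of order $m_t$, let $S$ have the blocks
\[
S[t+2,t]=Q_{t+2}\,I_{m_{t+2}\times m_t}\,Q_t^\top
\]
and no other nonzero blocks. Here $I_{a\times b}$ is the rectangular identity matrix. Define
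\[
R_0=I+\tfrac2KS,\qquad V_0=\bigl(I-\tfrac12S^\top\bigr)^K,\qquad F=R_0V_0 .
\]
The matrix $R_0$ is unit lower triangular and $V_0$ is unit upper triangular. Since $\|S\|\le1$, the norms of $V_0$, $V_0^{-1}$ and $F$ are $O(1)$. The blocks $F[s,t]$ and $V_0[s,t]$ vanish unless $t-2K\le s\le t+2$. Expanding the product gives
\[
F[t+2,t]=\tfrac2KS[t+2,t],\qquad
F[t,t]=I-S[t,t-2]\,S[t,t-2]^\top\quad(t\ge3).
\]
Since $|m_t-m_{t-2}|\le1$, the latter block is either $0$ or the outer product of the last column of $Q_t$ with itself.

We claim that the $Q_t$ can be chosen so that
\begin{equation}\label{eq:flat}
|F_{ij}|=O\bigl(D(j)^{-1/8}\bigr)\quad\text{outside }F[1,1]\text{ and }F[2,2],
\qquad |S_{ij}|=O\bigl(D(j)^{-1/8}\bigr).
\end{equation}
Choose them in order, and let $m=m_t$. Each block $F[s,t]$ equals $Q_sF^0[s,t]Q_t^\top$, where $F^0$ is the matrix obtained when all the orthogonal factors are identities. Consider the entries of $F[s,t]$ and $F[t,s]$ for $t-2K\le s<t$, and the entries of the last column of $Q_t$. Each of these $O(m^2)$ numbers is the inner product of a row of $Q_t$ with an already determined vector of norm $O(1)$.

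If $Q_t$ is Haar distributed, each row $u$ is uniform on the unit sphere, and $\mathbb E\,u_1^{10}\le945\,m^{-5}$. By Markov's inequality, $|\langle u,y\rangle|>m^{-1/4}\|y\|$ has probability at most $945\,m^{-5/2}$ for each fixed $y$. For large $h$, a union bound gives a $Q_t$ for which all the numbers considered are $O(m^{-1/4})$. This proves \eqref{eq:flat}.

\medskip
\emph{Step 3: the pivot rows.}
The matrix $G$ will have $h$ top rows in addition to the $N$ rows just labelled. Elimination step $k$ treats the column with the $k$th index. We prescribe the pivot rows as follows. The first $h$ steps use the top rows in order. The step that treats $\alpha_i$, which is step $\alpha_i$, uses row $f_i$. Every other step uses the first unused ordinary row. By \eqref{eq:level}, just after the step that treats an ordinary index $j\ge h$, the ordinary rows that have been used are exactly $1,\dots,j-D(j)$.

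For $k>h$, let $j$ be the last ordinary index among the first $k$ indices, and put $D=D(j)$ and $d_k=\lfloor D^{1/20}\rfloor$. Symbols $\pi(i)$ with $i>N$ are to be omitted. The ordinary rows among $\pi(k),\dots,\pi(k+d_k)$ lie in the interval
\begin{equation}\label{eq:window}
[\,j-D,\ j-D+d_k+1\,],
\end{equation}
and no ordinary row to the right of this interval is among $\pi(1),\dots,\pi(k+d_k)$.

Let $E$ be the $(h+N)\times N$ matrix whose first $h$ columns vanish and whose $k$th column, for $k>h$, is
\[
d_k^{-2}\Bigl(e_{\pi(k)}-(1-2^{-d_k})\sum_{k<i\le k+d_k}e_{\pi(i)}\Bigr).
\]
Put $d=\lfloor h^{1/20}\rfloor$. The absolute column sums of $E$ are at most $2/d$. Its absolute row sums are at most $\sum_{r\ge0}\max\{r,d\}^{-2}\le3/d$. Hence $\|E\|=o(1)$. All extra rows are used before any extra column is treated. With the rows grouped as top, ordinary and extra, we therefore have
\[
E=\begin{pmatrix}0&0\\ E_{oo}&E_{ox}\\ E_{xo}&0\end{pmatrix}.
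\]
Put $V=V_0+E_{oo}$. By \eqref{eq:window} and Step 2, $V$ is unit upper triangular, and
\begin{equation}\label{eq:V}
\|V\|+\|V^{-1}\|=O(1),\qquad V_{ij}=0\quad\text{for }i<j-D(j).
\end{equation}

\medskip
\emph{Step 4: the matrix $G$.}
Set $\alpha_0=h$ and $\alpha_{g+1}=\omega_g+1$. For $1\le i\le g+1$, put $D_i=h+i-1$ and $\gamma_i=\alpha_i-D_i$. Let $\Delta$ be any real $g\times N_1$ matrix whose $i$th row is supported on $[1,\gamma_i]$ and has norm at most $1/D_i$. Define
\[
G=\begin{pmatrix}H_0&0\\ R_0V&R_0E_{ox}\\ H_1&0\end{pmatrix},\qquad
H_0=(\|F\|+1)\begin{pmatrix}I_h&0\end{pmatrix},\qquad H_1=E_{xo}+\Delta .
\]
Then $\|H_0\|=O(1)$ and $\|H_1\|=o(1)$. The rows of $H_0$ are supported on $[1,\alpha_0]$, and row $i$ of $H_1$ is supported on $[1,\alpha_i]$.

We check that $G$ is reduced with pivot rows $\pi$, for every such $\Delta$. For the first $h$ columns this follows from the choice of $H_0$. Let $k>h$, with $j$ and $D$ as in Step 3. Column $k$ of $G-E$ is the sum of at most three terms.
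\begin{itemize}
\item The first is $\frac2KS$ times the ordinary part of $Ee_k$. The matrix $S$ moves every index past a whole block, and the blocks concerned have size at least $\lfloor\sqrt{D-1}\rfloor\ge d_k+1$. So this term is supported to the right of \eqref{eq:window}.
\item The second is $Fe_j$, present only if the column is ordinary. It is supported on indices at least $j-O(\sqrt D)$, hence also to the right of \eqref{eq:window}. Since $j>h$, the index $j$ is not in the first two blocks.
\item The third is $\Delta e_j$, again present only if the column is ordinary. Its entry in row $f_i=\pi(\alpha_i)$ can be nonzero only if $j\le\gamma_i$. In that case $k=j$, $D\le D_i$ and $k+d_k<\alpha_i$, and the entry has modulus at most $1/D$.
\end{itemize}
Thus column $k$ of $G$ agrees with that of $E$ in the rows $\pi(1),\dots,\pi(k+d_k)$. By \eqref{eq:flat}, its other entries are $O(D^{-1/8})$, so their moduli are less than $D^{-1/10}\le d_k^{-2}$ for large $h$. Hence $G$ is reduced. Also,
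\[
\sum_{k>h}(2/3)^{d_k}\le\sum_{D\ge h}(18D^2+1)(2/3)^{\lfloor D^{1/20}\rfloor}=o(1).
\]
Lemma~\ref{lem:band} now gives the assertion about $L'$. It remains to choose $\Delta$ and to find $Z$ and $M$.

\medskip
\emph{Step 5: a decay estimate.}
We use the familiar decay of inverses of band matrices (compare \cite{DMS}) in the following form. Let $y_{\le j}$ be the vector $y$ with its coordinates beyond $j$ set to zero. There is a $\lambda\in(0,1)$, depending only on $K$, such that for $1\le i\le g+1$
\begin{equation}\label{eq:decay}
(Vy)_{\le\gamma_i}=0\quad\Longrightarrow\quad
\|y_{\le\alpha_{i-1}}\|\le\lambda^{D_i-2}\,\|y_{\le\gamma_i}\| .
\end{equation}
To prove this, let $D_i<j\le\gamma_i$. For $j'>j$ we have $j'-D(j')\ge j+1-D(j+1)>j-D_i$. By \eqref{eq:V}, the first $j-D_i$ rows of $V$ therefore vanish beyond column $j$. Solving the corresponding equations for $y_{\le j-D_i}$ gives
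\[
\|y_{\le j-D_i}\|^2\le\|V^{-1}\|^2\|V\|^2\bigl(\|y_{\le j}\|^2-\|y_{\le j-D_i}\|^2\bigr).
\]
Hence $\|y_{\le j-D_i}\|\le\lambda\|y_{\le j}\|$ for some $\lambda<1$ depending only on $K$. The lower bound on the stage lengths gives $\gamma_i-D_i(D_i-2)\ge\alpha_{i-1}$, so $D_i-2$ iterations prove \eqref{eq:decay}.

\medskip
\emph{Step 6: the choice of $\Delta$.}
Coordinate $i$ of $\mathbb R^g$ corresponds to $f_i$. For $u\in\mathbb R^g$ and $y=V^{-1}E_{ox}u$, we have
\begin{equation}\label{eq:comb}
G\begin{pmatrix}y\\-u\end{pmatrix}=\begin{pmatrix}H_0y\\0\\H_1y\end{pmatrix}.
\end{equation}
By \eqref{eq:window}, column $i$ of $E_{ox}$ is supported on $[\omega_i-D(\omega_i),\omega_i]\subset[\alpha_g,\omega_i]$. In particular, \eqref{eq:decay} applies to every such $y$, for all $i\le g$.

For $i=g,g-1,\dots,1$, we choose row $i$ of $\Delta$ and a vector $u_i\in e_i+\operatorname{span}(e_{i+1},\dots,e_g)$ so that $y_i=V^{-1}E_{ox}u_i$ satisfies
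\begin{equation}\label{eq:choice}
(H_1y_i)_l=0\quad(l>i),\qquad (H_1y_i)_i\ne0,\qquad
|(H_1y_i)_i|\ge\frac{\|(y_i)_{\le\gamma_i}\|}{D_i}.
\end{equation}
Suppose this has been done for the indices greater than $i$. The matrix $((H_1y_{l'})_l)_{l,l'>i}$ is triangular and nonsingular. Adding a suitable combination of $u_{i+1},\dots,u_g$ to $e_i$ therefore gives a $u_i$ with the first property. Put $z=(y_i)_{\le\gamma_i}$.

If $z\ne0$, let row $i$ of $\Delta$ be $\pm z^\top/(D_i\|z\|)$. Take the sign of $(E_{xo}y_i)_i$, or either sign if that number is zero. The other two properties follow.

If $z=0$, let the row be zero. Then $H_0y_i=0$ and $(H_1y_i)_l=0$ for all $l\ne i$, however the remaining rows are chosen. The columns of $G$ are independent by Step 4, so \eqref{eq:comb} forces $(H_1y_i)_i\ne0$. This completes the induction.

Let $w_i$ be the vector \eqref{eq:comb} for $u=u_i$, divided by $(H_1y_i)_i$. Since $y_i$ is supported on $[1,\omega_i]$, the vector $w_i$ is a nonzero multiple of column $f_i$ of $G$ plus a combination of earlier columns. Its entry in row $f_i$ is $1$. Its other nonzero entries lie in the top rows and in the rows $f_l$ with $l<i$. Those rows of $G$ are supported on $[1,\alpha_{i-1}]$, so \eqref{eq:decay} and \eqref{eq:choice} give
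\begin{equation}\label{eq:w}
\|w_i-e_{f_i}\|=O\bigl(D_i\lambda^{D_i}\bigr).
\end{equation}

\medskip
\emph{Step 7: the matrices $Z$ and $M$.}
Replace the extra columns of $G$ by the $w_i$, and multiply the ordinary columns on the right by $V^{-1}$. Summing \eqref{eq:w} over $i$, we obtain
\[
G\sim\begin{pmatrix}H_0V^{-1}&\Phi_0\\ R_0&0\\ H_1V^{-1}&\Phi_1\end{pmatrix},
\qquad\|\Phi_0\|+\|\Phi_1-I\|=o(1).
\]
Here $\Phi_1$ is unit lower triangular in the order $f_g,\dots,f_1$.

The only entries of the bottom $N\times N$ part that can lie above the diagonal are in positions $(f_i,j)$ with $j>\omega_i$. To remove them, put $Y=\Phi_1^{-1}H_1V^{-1}$. Let $Y'$ agree with $Y$ in these positions and vanish elsewhere. The columns of $H_1$ beyond $\alpha_g$ are zero. By \eqref{eq:decay} with $i=g+1$, the columns of $Y$ beyond $\omega_g$ therefore form a matrix of norm $O(\lambda^{h+g})$. This matrix has $g$ rows, so passing through the Frobenius norm gives
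\[
\|Y'\|=O\bigl(\sqrt g\,\lambda^{h+g}\bigr)=o(1).
\]
Subtract the extra columns, multiplied by $Y'$, from the ordinary columns. Each column is changed only by earlier ones, and so
\[
G\sim\begin{pmatrix}Z_0\\R\end{pmatrix},\qquad
Z_0=\begin{pmatrix}H_0V^{-1}-\Phi_0Y'&\Phi_0\end{pmatrix},\qquad
R=\begin{pmatrix}R_0&0\\ \Phi_1(Y-Y')&\Phi_1\end{pmatrix}.
\]
Column $j$ of $\Phi_1(Y-Y')$ combines only columns of $\Phi_1$ whose indices come after $j$. Hence $R$ is unit lower triangular in the interleaved order. Furthermore, $\|R-I\|\le2/K+o(1)$ and $\|Z_0\|=O(1)$.

Multiplying on the right by the upper triangular matrix $R^\top$, we may take $M=RR^\top$ and $Z=Z_0R^\top$. Choosing first $K$ and then $h$ large enough gives $\|M-I\|\le\varepsilon$.
\end{proof}

We now come to the main result. Its proof uses a single interchange to manufacture the rows $Z$ out of an arbitrarily small symmetric perturbation.

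\begin{theorem}\label{th:main}
Let $\Omega\subset\mathbb C\setminus\{0\}$ be compact and convex, and suppose that it contains a segment $\{t\zeta:|t-1|\le\tau\}$ with $t$ real and $\tau>0$. Suppose that partial pivoting makes an interchange on some matrix $A_0$ with $W(A_0)\subset\Omega$. Then there is a constant $c>0$ such that, for every $n$, some matrix $A$ of order $n$ satisfies
\[
W(A)\subset\Omega\qquad\text{and}\qquad\rp(A)\ge c\,2^n .
\]
The matrix $A$ can be taken symmetric if $A_0=A_0^\top$, and it can also be taken real if $A_0$ and $\zeta$ are real.
\end{theorem}

The required segment exists whenever $\Omega$ has interior points or is a nondegenerate real interval.

\begin{proof}
It suffices to treat large $n$, since for the other orders we can use $\zeta I$ and decrease $c$.

For $0\le s\le1$, the matrix $(1-s)\zeta I+sA_0$ has numerical range in $(1-s)\zeta+s\Omega\subset\Omega$. Its multipliers without pivoting are rational functions of $s$ that vanish at $s=0$. They therefore have modulus $1$ for only finitely many $s$. Fix $s<1$ such that some multiplier has modulus greater than $1$ and none has modulus $1$. Let $k$ be the first column containing a multiplier $l=l_{jk}$ with $|l|>1$. Write the principal submatrix on $\{1,\dots,k,j\}$ as
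\[
A_1=\begin{pmatrix}A_{11}&a\\ \tilde a^\top&\delta\end{pmatrix},\qquad
\begin{pmatrix}A_{11}\\ \tilde a^\top\end{pmatrix}
=\begin{pmatrix}L_{11}\\ \ell^\top\end{pmatrix}U_{11}.
\]
Here $L_{11}$ is unit lower triangular, $U_{11}$ is nonsingular and upper triangular, and $\ell_k=l$. All the other multipliers have modulus less than $1$.

Put $\varepsilon=(1-s)\tau/2$, and take $h$ and $\Gamma$ from Theorem~\ref{th:core}. Choose $\beta<1$ with $\beta|l|>1$ and $1-\beta^2<\beta$. Then choose $q$ with $|l|\Gamma\beta^q/\sqrt{1-\beta^2}\le\varepsilon$, and put $p=hq$. None of these numbers depends on $n$. Apply Theorem~\ref{th:core} with $N'=n-(k+1)p$. In the notation of Lemma~\ref{lem:psi}, set
\[
\Psi=I_h\otimes\Psi_q,\qquad X=I_h\otimes v,\qquad Y=|l|\,\Psi XZ,
\]
so that $\|\Psi\|\le1$ and $\|Y\|\le\varepsilon$. Define
\begin{equation}\label{eq:A}
A=\begin{pmatrix}
A_{11}\otimes I_p&0&a\otimes\Psi^\top\\
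0&\zeta M&\zeta Y^\top\\
\tilde a^\top\otimes\Psi&\zeta Y&\delta I_p
\end{pmatrix}\oplus\zeta I_{N'-N}.
\end{equation}
This matrix has order $n$, and it is symmetric or real in the cases stated.

\medskip
\emph{The numerical range.}
Consider the matrix formed by the four corner blocks of the first summand in \eqref{eq:A}. It depends affinely on $\Psi$. If $\Psi$ is replaced by an orthogonal matrix, it is orthogonally similar to $A_1\otimes I_p$. By the singular value decomposition, every real contraction is a convex combination of orthogonal matrices. So the corner matrix has numerical range in $W(A_1)\subset(1-s)\zeta+s\Omega$. This set also contains $\zeta$.

Up to a symmetric permutation, $A$ is the direct sum of the corner matrix and $\zeta I$, plus $\zeta$ times a real symmetric matrix of norm at most $2\varepsilon=(1-s)\tau$. Consequently,
\[
W(A)\subset s\Omega+(1-s)\{t\zeta:1-\tau\le t\le1+\tau\}\subset\Omega .
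\]

\medskip
\emph{The pivots.}
The rows of the last summand vanish in the first $kp+N$ columns, and we omit them. Multiplying the first $kp$ columns by the upper triangular matrix $U_{11}^{-1}\otimes I_p$ gives
\[
\begin{pmatrix}L_{11}\otimes I_p\\0\\ \ell^\top\otimes\Psi\end{pmatrix},
\qquad\text{whose last $p$ columns are}\qquad
\begin{pmatrix}e_k\otimes I_p\\0\\ l\Psi\end{pmatrix}.
\]
This matrix is reduced. Its first $(k-1)p$ pivots are on the diagonal. Its last $p$ pivots are the diagonal entries of the lower triangular matrix $l\Psi$, because $|l|\beta>1$ and $\beta>1-\beta^2$.

Multiply those last $p$ columns by $\zeta(|l|/l)XZ$ and subtract the result from the next $N$ columns of $A$. These become
\[
\zeta\begin{pmatrix}-(|l|/l)\,e_k\otimes XZ\\ M\\0\end{pmatrix},
\]
and they vanish in all $kp$ pivot rows used so far. The matrix $XZ$ contains each row of $Z$ once with the factor $1$, and otherwise with factors $\beta,\dots,\beta^{q-1}$. Apply to these $N$ columns the upper triangular transformation that takes $\binom ZM$ to $G$. The first $r=kp+N$ columns then form a reduced matrix, in which the copies with factor $1$ serve as the top pivot rows of $G$.

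Let $PA=LU$ be the factorization produced by partial pivoting. By Lemma~\ref{lem:reduced}, the diagonal block of $L$ with indices $kp+h+1,\dots,r$ is the matrix $L'$ of Theorem~\ref{th:core}.

\medskip
\emph{The growth.}
The corresponding diagonal block of $L^{-1}$ is $(L')^{-1}$, so row $r$ of $L^{-1}$ has norm at least $2^{N-h}/12$. Let $\mu_-$ and $\mu_+$ be the least and greatest moduli of points of $\Omega$. By \eqref{eq:nr}, row $r$ of $U=L^{-1}PA$ has norm at least $\mu_-2^{N-h}/12$. This row has at most $n-r+1\le p+h+1$ nonzero entries, and $\max_{i,j}|a_{ij}|\le2\mu_+$. Since $N\ge n-(k+1)p-h$, we conclude that
\[
\rp(A)\ge\frac{\mu_-\,2^{-(k+1)p-2h}}{24\,\mu_+\sqrt{p+h+1}}\;2^n .\qedhere
\]
\end{proof}

For $\kappa\ge1$, let $\mathcal P(\kappa)$ be the class of Hermitian positive definite matrices with condition number at most $\kappa$. Let $\mathcal A(\kappa)$ be the class of generalized Higham matrices with $\kappa(B),\kappa(C)\le\kappa$, and let $\mathcal H(\kappa)$ consist of the Higham matrices in $\mathcal A(\kappa)$.

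\begin{corollary}\label{cor:thresholds}
Each of the families $\mathcal P$, $\mathcal A$, $\mathcal H$ has a threshold $\kappa_*$ with the following properties.
\begin{enumerate}
\item[(a)] If $\kappa\le\kappa_*$, partial pivoting makes no interchange on any matrix of the class. Then $\rp(A)=1$ on $\mathcal P(\kappa)$, $\rp(A)\le2\sqrt2$ on $\mathcal A(\kappa)$, and $\rp(A)\le2$ on $\mathcal H(\kappa)$.
\item[(b)] If $\kappa>\kappa_*$, there is a constant $c(\kappa)>0$ such that, for every $n$,
\[
c(\kappa)\,2^n\le\sup\rp(A)\le2^{n-1}.
\]
The supremum is over the matrices of order $n$ in the class. For $\mathcal P(\kappa)$ it may be restricted to real matrices.
\end{enumerate}
The thresholds are $3+2\sqrt2$ for $\mathcal P$ and $2+\sqrt3$ for $\mathcal A$. The threshold $\kappa_{\mathcal H}$ for $\mathcal H$ satisfies
\begin{equation}\label{eq:kH}
2+\sqrt3\le\kappa_{\mathcal H}\le\tfrac12\Bigl(1+\sqrt{2+2\sqrt2}\Bigr)^2<5.12 .
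\end{equation}
\end{corollary}

\begin{proof}
If no interchange occurs, then $\rp=\rho_n$. The bounds in (a) are then the classical one for positive definite matrices and \eqref{eq:drury}. The upper bound in (b) is \eqref{eq:wilk}.

Suppose that an interchange occurs on a matrix $A_0$ of one of the classes, so that $\kappa>1$. For $\mathcal P(\kappa)$, choose an interval $\Omega=[x,\kappa x]$, $x>0$, containing $W(A_0)$. For the other classes, choose a rectangle $\Omega=[x,\kappa x]+\ii[y,\kappa y]$, $x,y>0$, containing $W(A_0)$. A matrix with numerical range in the interval belongs to $\mathcal P(\kappa)$. One with numerical range in the rectangle belongs to $\mathcal A(\kappa)$, and to $\mathcal H(\kappa)$ if it is symmetric. Theorem~\ref{th:main} thus gives the lower bound in (b). It remains to decide when an interchange occurs. Write $\theta=\theta(\kappa)$.

The class $\mathcal P(\kappa)$ is closed under compressions. By Lemmas~\ref{lem:kant} and~\ref{lem:two}, no interchange occurs if $\theta\le1$, that is, if $\kappa\le3+2\sqrt2$. If $\theta>1$, one occurs on the real matrix $B_\theta$.

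The class $\mathcal A(\kappa)$ is also closed under compressions. Its members of order $2$ satisfy
\[
|a_{21}|\le|b_{21}|+|c_{21}|\le\theta(b_{11}+c_{11})\le\sqrt2\,\theta\,|a_{11}| .
\]
Equality holds for $B=B_\theta$ and $C=\left(\begin{smallmatrix}1&\ii\theta\\-\ii\theta&1+2\theta^2\end{smallmatrix}\right)$. Hence an interchange occurs in the class exactly when $2\theta^2>1$, that is, when $\kappa>2+\sqrt3$.

Define $\kappa_{\mathcal H}$ as the infimum of $\max\{\kappa(B),\kappa(C)\}$ over the Higham matrices on which an interchange occurs. The infimum is not attained. Indeed, adding a small positive multiple of $(1+\ii)I$ lowers this maximum and preserves a multiplier of modulus greater than $1$. So (a) and (b) hold with $\kappa_*=\kappa_{\mathcal H}$. The lower bound in \eqref{eq:kH} follows from $\mathcal H(\kappa)\subset\mathcal A(\kappa)$.

For the upper bound, let $\kappa>2$, $u=\sqrt{\kappa/2}$ and $w=\sqrt{(\kappa-u)(u-1)}$. Following the sign pattern of the extremal examples in \cite{H98,Zhang}, take
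\[
B=\begin{pmatrix}u&w&0\\ w&1+\kappa-u&0\\0&0&1\end{pmatrix},\qquad
C=\begin{pmatrix}u&-w&0\\ -w&1+\kappa-u&0\\0&0&1\end{pmatrix}.
\]
Both have eigenvalues $1,1,\kappa$. One step of elimination without pivoting leaves
\[
(1+\ii)\operatorname{diag}(\kappa',1),\qquad\kappa'=1+(\sqrt{2\kappa}-1)^2 .
\]
A real orthogonal change of the last two coordinates preserves $\mathcal H(\kappa)$ and can turn this Schur complement into a multiple of $B_{\theta(\kappa')}$. The next multiplier then exceeds $1$ whenever $\kappa'>3+2\sqrt2$. This gives \eqref{eq:kH}.
\end{proof}

\begin{remark}
For every $\Omega$ as in Theorem~\ref{th:main}, the class of all matrices with $W(A)\subset\Omega$ has worst-case growth that is either bounded or of order $2^n$. Indeed, if no interchange occurs in the class, \eqref{eq:nr} bounds every Schur complement in norm by $2\mu_++4\mu_+^2/\mu_-$, while $|a_{11}|\ge\mu_-$. By Lemma~\ref{lem:two}, the matrices of order $2$ decide which case holds. The large growth does not depend on the treatment of ties, because the $r$ steps analysed in the proof of Theorem~\ref{th:main} have none.
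\end{remark}

\section{A numerical example}\label{sec3}

The constant $c$ in Theorem~\ref{th:main} is extremely small, so the matrices \eqref{eq:A} are not suitable for experiments. Their corner blocks alone give an explicit family with exponential growth, at a base smaller than $2$.

Let $\kappa>3+2\sqrt2$ and $\theta=\theta(\kappa)>1$. Choose $\beta<1$ with $\beta\theta>1$ and $1-\beta^2<\beta$. For $n=2q\ge4$, put
\begin{equation}\label{eq:example}
A=\begin{pmatrix}I&\theta\Psi_q^\top\\ \theta\Psi_q&(1+2\theta^2)I\end{pmatrix}.
\end{equation}
As in the proof of Theorem~\ref{th:main}, $W(A)\subset W(B_\theta)$. Thus $A$ is real symmetric positive definite, with $\kappa(A)\le\kappa$ and $\rho_n(A)=1$. The Higham matrix $(1+\ii)A$ has the same growth factors as $A$.

The first $q$ columns of $A$ are reduced, and their pivots are the diagonal entries of $\theta\Psi_q$. After $q$ steps of partial pivoting, the active matrix is
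\[
\theta\Psi_q^\top-\frac{1+2\theta^2}{\theta}\,\Psi_q^{-1}.
\]
Since $(\Psi_q^{-1})_{q1}=(1-\beta^2)\beta^{-q}$ and $\max_{i,j}|a_{ij}|=1+2\theta^2$, we obtain
\begin{equation}\label{eq:explicit}
\rp(A)\ge\frac{1-\beta^2}{\theta}\,\beta^{-n/2}.
\end{equation}

Table~\ref{tab1} lists values of this formula, rounded down; they are not the output of a floating-point elimination. Each exceeds $2^{53}$, the reciprocal of the unit roundoff in double precision.

\begin{table}[htbp]
\centering
\caption{Growth factors of the positive definite matrices \eqref{eq:example}.}
\label{tab1}
\begin{tabular}{ccccc}
\toprule
$\kappa$&$\beta$&$n$&$\rho_n(A)$&Lower bound \eqref{eq:explicit} for $\rp(A)$\\
\midrule
$6$&$0.98$&$4000$&$1$&$1.3\times10^{16}$\\
$7$&$0.9$&$800$&$1$&$3.3\times10^{17}$\\
$9$&$0.8$&$400$&$1$&$6.5\times10^{18}$\\
$16$&$0.625$&$200$&$1$&$8.3\times10^{19}$\\
\bottomrule
\end{tabular}
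\end{table}

\section{Conclusions}\label{sec4}

For positive definite, Higham and generalized Higham matrices with a prescribed bound on the condition numbers, the worst-case growth of partial pivoting is bounded exactly when the algorithm never interchanges rows. Otherwise it has order $2^n$, as it does for arbitrary matrices. On these classes, omitting the pivot search therefore saves work and also avoids exponential growth. We have not determined the exact value of $\kappa_{\mathcal H}$ or the best constants $c(\kappa)$.

\begin{thebibliography}{99}

\bibitem{BZ} J. L. Barlow and H. Zha, Growth in Gaussian elimination, orthogonal matrices, and the 2-norm, \emph{SIAM J. Matrix Anal. Appl.} 19 (1998), 807--815.

\bibitem{DMS} S. Demko, W. F. Moss and P. W. Smith, Decay rates for inverses of band matrices, \emph{Math. Comp.} 43 (1984), 491--499.

\bibitem{Drury} S. W. Drury, Fischer determinantal inequalities and Higham's conjecture, \emph{Linear Algebra Appl.} 439 (2013), 3129--3133.

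\bibitem{Foster} L. V. Foster, Gaussian elimination with partial pivoting can fail in practice, \emph{SIAM J. Matrix Anal. Appl.} 15 (1994), 1354--1362.

\bibitem{GIK} A. George, Kh. D. Ikramov and A. B. Kucherov, On the growth factor in Gaussian elimination for generalized Higham matrices, \emph{Numer. Linear Algebra Appl.} 9 (2002), 107--114.

\bibitem{GGL} Q.-P. Guo, X.-M. Gu and H.-B. Li, A note on the growth factor in Gaussian elimination for Higham matrices, arXiv:1305.5211.

\bibitem{H98} N. J. Higham, Factorizing complex symmetric matrices with positive definite real and imaginary parts, \emph{Math. Comp.} 67 (1998), 1591--1599.

\bibitem{H02} N. J. Higham, \emph{Accuracy and Stability of Numerical Algorithms}, 2nd ed., SIAM, Philadelphia, 2002.

\bibitem{HH} N. J. Higham and D. J. Higham, Large growth factors in Gaussian elimination with pivoting, \emph{SIAM J. Matrix Anal. Appl.} 10 (1989), 155--164.

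\bibitem{HJ} R. A. Horn and C. R. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013.

\bibitem{Lin} M. Lin, A note on the growth factor in Gaussian elimination for accretive-dissipative matrices, \emph{Calcolo} 51 (2014), 363--366.

\bibitem{PM} J. Peca-Medlin, Growth factors of orthogonal matrices and local behavior of Gaussian elimination with partial and complete pivoting, \emph{SIAM J. Matrix Anal. Appl.} 45 (2024), 1599--1620.

\bibitem{SU} R. Shah and J. Urschel, Entry growth in Gaussian elimination, arXiv:2608.19189.

\bibitem{Wilk} J. H. Wilkinson, Error analysis of direct methods of matrix inversion, \emph{J. ACM} 8 (1961), 281--330.

\bibitem{Wright} S. J. Wright, A collection of problems for which Gaussian elimination with partial pivoting is unstable, \emph{SIAM J. Sci. Comput.} 14 (1993), 231--238.

\bibitem{Zhang} T. Zhang, Sharp condition-number bounds for growth factors of Higham matrices in Gaussian elimination, arXiv:2604.23024.

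\end{thebibliography}

\end{document}
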